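# Complexified Gauss-Newton Method for the Adjustment of Large-Scale Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the accuracy attainable in large sparse nonlinear least squares problems with $m$ observations and independent Gaussian noise of level $\sigma$. We propose to add artificial imaginary noise to the data, solve the normal equations in complex arithmetic, and keep the real part. We assume that the observations are analytic, that the problem satisfies a Korn-type inequality with a bounded constant, and that an initial guess with a small fixed local error is given. For $\sigma\sqrt{\log m}$ small, the estimator then attains the Cramér-Rao bound for every linear functional, up to a factor $1+O(\sigma\sqrt{\log m})$. On well-shaped triangulated planar networks of diameter $n$ it has error $O(\sigma\sqrt{\log n})$ per point and is computed in nearly linear time. In contrast, on a triangular lattice with $1/n\ll\sigma\le c/\sqrt{\log n}$, with high probability every stationary point of the least squares objective misplaces the boundary by $\Omega(\sigma^2n)$. The restriction on $\sigma$ is sharp up to a constant: on another planar network satisfying the assumptions, every estimator has worst-case error at least $n^{1/2-\delta}$ once $\sigma\ge C_\delta/\sqrt{\log n}$.

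## 1 Introduction

An unknown vector $\mathbf x^*\in\mathbb R^N$ is observed through

$$y_j=h_j(\mathbf x^*)+\sigma\xi_j,\qquad j=1,\dots,m, \tag{1}$$

where the $\xi_j$ are independent standard Gaussian variables and each $h_j$ depends on a few variables. Known relative weights are absorbed in the $h_j$. The usual estimate of $\mathbf x^*$ is a solution of

$$\min_{\mathbf x\in\mathbb R^N}\mathbf F(\mathbf x),\qquad \mathbf F(\mathbf x)=\tfrac12\|\mathbf h(\mathbf x)-\mathbf y\|^2. \tag{2}$$

Our main example is network adjustment, where $\mathbf x^*$ lists the coordinates of points and the observations are distances, angles and point-line distances between neighbours. In [11] Krejić, Malaspina and Swaenen split the Levenberg-Marquardt (LM) system for (2) into independent blocks, and a parallel method is developed in [6]. Their motivation is the Dutch cadastral map, which would have about a billion unknowns if adjusted in one piece. The purpose of such a computation is an accurate map. We therefore ask what accuracy can be reached when the network grows and the instruments hardly improve, and whether solving (2) reaches it.

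For linear observations the answer is classical. In [1] it is shown that measured coordinate differences on a planar lattice-like network give a variance that is logarithmic in the distance. That model needs a common orientation for all measurements. In the nonlinear case the second order bias of least squares is computed in [3, 18], and it is known from [13] that maximum likelihood can fail when the number of unknowns is proportional to the number of observations. In [20] an efficient estimator is given for a single point located from many ranges. In [9] a whole network is located from distances, with error bounds for worst-case noise. In [10] smooth functionals of a Gaussian mean are estimated efficiently by iterated bias correction, with a remainder that is a power of the norm of the whole noise vector. In our regime the Euclidean norm of that vector, about $\sigma\sqrt m$, tends to infinity. We know of no earlier estimator proved to attain the Cramér-Rao bound for a nonlinear network in this regime.

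We prove three results.

1. Suppose that the observations are analytic, that a Korn-type inequality holds with constant $\kappa$, and that the initial guess is locally accurate (Assumptions 1–3). If $\theta=\kappa^2\sigma\sqrt{\log m}$ is small, the proposed estimator attains the Cramér-Rao bound up to a factor $1+O(\theta)$ (Theorem 2). If a fixed fraction of the observations is redundant, a version in probability holds without knowledge of $\sigma$ (Theorem 3).
2. Solving (2) does not achieve this. On a triangular lattice of side $n$ with distance observations only, and with $\sigma=c/\sqrt{\log n}$, every stationary point has with high probability a mean boundary error of order at least $n/\log n$ (Theorem 4). The proposed estimator has error $O(1)$.
3. The scale $1/\sqrt{\log m}$ cannot be improved under these assumptions. On a network of distances and point-line distances, raising $\sigma$ by a constant factor takes the best worst-case error from $O(1)$ to at least $n^{1/2-\delta}$ (Theorem 5).

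The use of imaginary noise is due to Stefanski [16], see also [17]: for an entire function $f$ of moderate growth, $f(y+i\sigma\eta)$ is unbiased for $f(\mathbb Ey)$ when $\eta$ is an independent standard Gaussian. The solution of (2) is not an entire function of the data, and the perturbation is much larger than the ball on which the implicit function theorem applies. Our main step is to show that the solution nevertheless continues holomorphically along most complex directions. The mean value property makes the local errors centred, Gaussian concentration then makes all of them small, and their smallness extends the domain of holomorphy.

Section 2 describes the class of problems and Section 3 the method, which is analysed in Section 4. Section 5 treats planar networks and contains the two lower bounds.

Vectors and matrices with a dimension that grows with the problem are boldfaced. The Euclidean or Hermitian norm and its operator norm are denoted by $\|\cdot\|$. The symbol $\top$ is the transpose *without* conjugation. For $v,v'\in\mathbb R^2$ we write $v\times v'=v_1v_2'-v_2v_1'$. Positive constants $c,C$ may change from line to line, and $m\ge3$.

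## 2 Uniformly Rigid Problems

Let $\mathbf x^0$ be a deterministic initial guess, such as an existing map. Let $\mathbf J(\mathbf x)$ be the Jacobian of $\mathbf h$, and put $\mathbf J_0=\mathbf J(\mathbf x^0)$, $\mathbf J_*=\mathbf J(\mathbf x^*)$. Corrections to $\mathbf x^0$ are sought in a subspace $V\subseteq\mathbb R^N$, which may fix control points or remove rigid motions. We write $V_{\mathbb C}=V+iV$.

**Assumption 1.** *There are real $q\times N$ matrices $\mathbf D_j$ such that, for $\|\mathbf D_j\mathbf u\|\le1$,*

$$h_j(\mathbf x^0+\mathbf u)=h_j(\mathbf x^0)+(\mathbf J_0\mathbf u)_j+\psi_j(\mathbf D_j\mathbf u).$$

*Each $\psi_j$ is holomorphic near the closed unit ball of $\mathbb C^q$ and real at real points. Moreover $\psi_j(0)=0$, $\nabla\psi_j(0)=0$, and $\|\nabla^2\psi_j\|\le1$ on that ball.*

In a network, $\mathbf D_j\mathbf u$ is a constant multiple of the coordinate differences entering observation $j$. Linear observations of any weight are included with $\mathbf D_j=0$. Let $\mathbf D$ be the matrix obtained by stacking the $\mathbf D_j$.

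**Assumption 2.** *The matrix $\mathbf J_0$ is injective on $V$, and there is $\kappa\ge1$ such that $\|\mathbf D\mathbf u\|\le\kappa\|\mathbf J_0\mathbf u\|$ for all $\mathbf u\in V$.*

This is a discrete Korn inequality. We call a family of problems *uniformly rigid* if $\kappa$ is bounded. Fix $b\in(0,1/8]$ and put $\rho=b/\kappa$, $\tau=b/\kappa^2$.

**Assumption 3.** *The vector $\mathbf x^*$ belongs to*

$$\Theta=\{\mathbf x\in\mathbf x^0+V:\ \max_j\|\mathbf D_j(\mathbf x-\mathbf x^0)\|\le\rho/2\}.$$

For a uniformly rigid network this asks that differences between neighbouring points be known up to a small constant. The initial positions may still be wrong by a fixed fraction of the diameter.

Let $\|\mathbf u\|_A=\|\mathbf J_0\mathbf u\|$ on $V_{\mathbb C}$. If $\|\mathbf D_j(\mathbf x-\mathbf x^0)\|\le1$ and $\|\mathbf D_j(\mathbf x'-\mathbf x^0)\|\le1$ for all $j$, then

$$\|(\mathbf J(\mathbf x)-\mathbf J(\mathbf x'))\mathbf u\|\le\kappa\max_j\|\mathbf D_j(\mathbf x-\mathbf x')\|\,\|\mathbf u\|_A,\qquad \mathbf u\in V_{\mathbb C}. \tag{3}$$

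In particular $\frac{15}{16}\|\mathbf u\|_A\le\|\mathbf J_*\mathbf u\|\le\frac{17}{16}\|\mathbf u\|_A$.

Let the columns of $\mathbf Z$ be a basis of $V$. Define $\mathbf C_0=\mathbf Z(\mathbf Z^\top\mathbf J_0^\top\mathbf J_0\mathbf Z)^{-1}\mathbf Z^\top$, and define $\mathbf C_*$ in the same way from $\mathbf J_*$. Then $\mathbf Q=\mathbf I-\mathbf J_0\mathbf C_0\mathbf J_0^\top$ is an orthogonal projection of rank $m-\dim V$. Assumption 2 gives

$$\|\mathbf J_0\mathbf C_0\mathbf D^\top\|=\|\mathbf D\mathbf C_0\mathbf J_0^\top\|\le\kappa. \tag{4}$$

For $\mathbf a\in\mathbb R^N$, the Cramér-Rao bound on the standard error of an unbiased estimate of $\mathbf a^\top\mathbf x^*$ is

$$\sigma\|\mathbf a\|_*,\qquad \|\mathbf a\|_*:=(\mathbf a^\top\mathbf C_*\mathbf a)^{1/2}.$$

## 3 CGN: the Gauss-Newton method with complex data

For complex data $\mathbf z\in\mathbb C^m$ we want a solution $\mathbf x\in\mathbf x^0+V_{\mathbb C}$ of

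$$\mathbf Z^\top\mathbf J(\mathbf x)^\top(\mathbf h(\mathbf x)-\mathbf z)=0. \tag{5}$$

There is no conjugation in (5), so this is the analytic continuation of the normal equations. To obtain a globally defined iteration we clip its nonlinear terms. Let $\pi_r$ be the projection onto the closed ball of radius $r$ about the origin, which is 1-Lipschitz. For $\mathbf u\in V_{\mathbb C}$ define

$$\begin{aligned}
\Psi_j&=\psi_j(\pi_\rho\mathbf D_j\mathbf u), &\qquad \mathbf R(\mathbf u,\mathbf z)&=\mathbf h(\mathbf x^0)+\mathbf J_0\mathbf u+\boldsymbol\Psi-\mathbf z,\\
B_j&=\pi_\tau(R_j)\,\nabla\psi_j(\pi_\rho\mathbf D_j\mathbf u), &\qquad \mathbf g(\mathbf u,\mathbf z)&=\mathbf J_0^\top\mathbf R+\mathbf D^\top\mathbf B .
\end{aligned} \tag{6}$$

When no projection is active, $\mathbf g=\mathbf J(\mathbf x)^\top(\mathbf h(\mathbf x)-\mathbf z)$ at $\mathbf x=\mathbf x^0+\mathbf u$.

**Algorithm 1 (CGN).**

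**Parameters:** $b\in(0,1/8]$, $\kappa$, $\alpha\ge0$.

**Initialization:** draw $\boldsymbol\eta\sim\mathcal N(0,\mathbf I_m)$ independently of $\mathbf y$, and set $\mathbf z=\mathbf y+i\alpha\boldsymbol\eta$, $\mathbf u^0=0$.

**Iteration $k$:**

1. compute $\mathbf g^k=\mathbf g(\mathbf u^k,\mathbf z)$ by (6)
2. find $\mathbf d^k\in V_{\mathbb C}$ with $\|\mathbf d^k+\mathbf C_0\mathbf g^k\|_A\le\frac16\|\mathbf C_0\mathbf g^k\|_A$
3. set $\mathbf u^{k+1}=\mathbf u^k+\mathbf d^k$
4. set $\mathbf x^{k+1}=\mathbf x^0+\operatorname{Re}\mathbf u^{k+1}$

Line 2 consists of two inexact real solves with a matrix that never changes. Any inner solver reaching the stated accuracy may be used. If it is preconditioned by the block splitting of [11], the blocks need to be factorized only once. We take $\alpha=\sigma$ when $\sigma$ is known, and give a data-driven choice in Subsection 4.3.

## 4 Convergence and Error Analysis

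Subsection 4.1 shows that the iteration converges for all data. Subsection 4.2 bounds the statistical error of its limit, and Subsection 4.3 deals with unknown $\sigma$. In this section the constants depend only on $q$ and $b$, unless a subscript indicates otherwise.

### 4.1 Global Convergence

Let $\mathbf T(\mathbf u,\mathbf z)=\mathbf u-\mathbf C_0\mathbf g(\mathbf u,\mathbf z)$.

**Lemma 1.** *Let Assumptions 1 and 2 hold. For every $\mathbf z$, the map $\mathbf T(\cdot,\mathbf z)$ is a contraction of $(V_{\mathbb C},\|\cdot\|_A)$ with factor at most $1/2$. If $\mathbf u(\mathbf z)$ denotes its fixed point, then*

*i) $\mathbf z\mapsto\mathbf u(\mathbf z)$ is 2-Lipschitz with values in $(V_{\mathbb C},\|\cdot\|_A)$;*

*ii) $\mathbf z\mapsto\mathbf R(\mathbf u(\mathbf z),\mathbf z)$ is 4-Lipschitz;*

*iii) $\mathbf z\mapsto\mathbf R(\mathbf u(\mathbf z),\mathbf z)+\mathbf Q\mathbf z$ is $8b$-Lipschitz.*

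*Proof.* Since $\mathbf C_0\mathbf J_0^\top\mathbf J_0$ is the identity on $V_{\mathbb C}$,

$$\mathbf T=\mathbf C_0\mathbf J_0^\top(\mathbf z-\mathbf h(\mathbf x^0)-\boldsymbol\Psi)-\mathbf C_0\mathbf D^\top\mathbf B. \tag{7}$$

Let $\Delta$ denote differences between two arguments $(\mathbf u,\mathbf z)$. On the ball of radius $\rho$, the gradient $\nabla\psi_j$ is 1-Lipschitz and has norm at most $\rho$. By Assumption 2,

$$\begin{aligned}
\|\Delta\boldsymbol\Psi\|&\le b\|\Delta\mathbf u\|_A,\\
\|\Delta\mathbf R\|&\le(1+b)\|\Delta\mathbf u\|_A+\|\Delta\mathbf z\|,\\
\kappa\|\Delta\mathbf B\|&\le\kappa\tau\|\mathbf D\Delta\mathbf u\|+\kappa\rho\|\Delta\mathbf R\|\le b\|\Delta\mathbf u\|_A+b\|\Delta\mathbf R\|.
\end{aligned} \tag{8}$$

Together with (4) and (7), this gives

$$\|\Delta\mathbf T\|_A\le(3b+b^2)\|\Delta\mathbf u\|_A+(1+b)\|\Delta\mathbf z\|\le\tfrac{25}{64}\|\Delta\mathbf u\|_A+\tfrac98\|\Delta\mathbf z\|.$$

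The contraction property and i) follow, and ii) follows from (8). At the fixed point, (7) yields

$$\mathbf R+\mathbf Q\mathbf z=\mathbf Q\mathbf h(\mathbf x^0)+\mathbf Q\boldsymbol\Psi-\mathbf J_0\mathbf C_0\mathbf D^\top\mathbf B .$$

By (4) and (8), the last two terms have Lipschitz constants at most $2b$ and $6b$ in $\mathbf z$. □

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $\mathbf z$, Algorithm 1 satisfies*

$$\|\mathbf u^k-\mathbf u(\mathbf z)\|_A\le2\,(3/4)^k\,\|\mathbf z-\mathbf h(\mathbf x^0)\|.$$

*Proof.* Let $e_k$ be the left-hand side. The exact step $\mathbf T(\mathbf u^k,\mathbf z)-\mathbf u^k$ has norm at most $\frac32e_k$, so $e_{k+1}\le\frac12e_k+\frac16\cdot\frac32e_k$. Since $\mathbf u(\mathbf h(\mathbf x^0))=0$, Lemma 1 i) bounds $e_0$. □

The limit $\hat{\mathbf x}=\mathbf x^0+\operatorname{Re}\mathbf u(\mathbf z)$ is called the *CGN estimator*.

### 4.2 Statistical Efficiency

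From now on Assumptions 1–3 hold. We use two standard facts about a real locally Lipschitz function $X$ of a standard Gaussian vector [2]. The Poincaré inequality states that $\operatorname{Var}X\le\mathbb E\|\nabla X\|^2$. If $X$ is $L$-Lipschitz, then

$$\mathbb E\,e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2L^2/2}\quad(\lambda\in\mathbb R),\qquad \mathbb P(X\ge\mathbb EX+r)\le e^{-r^2/(2L^2)}\quad(r\ge0). \tag{9}$$

Consequently $K$ such functions satisfy $\mathbb E\max_k|X_k-\mathbb EX_k|\le L\sqrt{2\log(2K)}$.

For exact data we have $\mathbf u(\mathbf h(\mathbf x^*))=\mathbf x^*-\mathbf x^0$, because $\mathbf R$ vanishes there. For $\mathbf p\in\mathbb C^m$ and $\mathbf z=\mathbf h(\mathbf x^*)+\mathbf p$, define

$$\mathbf U(\mathbf p)=\mathbf x^0+\mathbf u(\mathbf z)-\mathbf x^*,\qquad \mathbf r(\mathbf p)=\mathbf R(\mathbf u(\mathbf z),\mathbf z),$$

$$\Lambda(\mathbf p)=\max_j\max\{\kappa^{-1}\|\mathbf D_j\mathbf U(\mathbf p)\|,\ |r_j(\mathbf p)|\}.$$

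All three vanish at $0$, and $\Lambda$ is 4-Lipschitz by Lemma 1.

Let $\Omega=\{\mathbf p:\Lambda(\mathbf p)<\tau/2\}$. On this open set $\|\mathbf D_j\mathbf u(\mathbf z)\|<\rho$ and $|r_j|<\tau$, so no projection is active and (5) holds. Near such a fixed point $\mathbf T$ is holomorphic, and its derivative in $\mathbf u$ has norm at most $1/2$. By the implicit function theorem, $\mathbf U$ and $\mathbf r$ are holomorphic on $\Omega$.

Put $\boldsymbol\zeta=\boldsymbol\xi+i\boldsymbol\eta$, and for $t\ge0$ let

$$M_t=\max_{w\in\mathbb C,\ |w|\le t}\Lambda(w\boldsymbol\zeta),\qquad G_t=\{M_t<\tau/2\}.$$

**Lemma 2.** *Let $f:\mathbb C^m\to\mathbb C$ be continuous, of polynomial growth, and holomorphic on $\Omega$, with $f(0)=0$. Let $X=\operatorname{Re}f(t\boldsymbol\zeta)$. If $\mathbb P(G_t)\ge1/2$, then*

$$|\mathbb EX|\le2\big(\operatorname{Var}X\cdot\mathbb P(G_t^c)\big)^{1/2}.$$

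*Proof.* The law of $\boldsymbol\zeta$ and the event $G_t$ are invariant under $\boldsymbol\zeta\mapsto e^{i\varphi}\boldsymbol\zeta$. On $G_t$ the function $w\mapsto f(w\boldsymbol\zeta)$ is holomorphic near the disc $|w|\le t$. By the mean value property,

$$\mathbb E\big[f(t\boldsymbol\zeta)1_{G_t}\big]=\mathbb E\Big[1_{G_t}\frac1{2\pi}\int_0^{2\pi}f(te^{i\varphi}\boldsymbol\zeta)\,d\varphi\Big]=0 .$$

Hence $\mathbb P(G_t)\,\mathbb EX=\mathbb E[(X-\mathbb EX)1_{G_t^c}]$, and the Cauchy-Schwarz inequality gives the claim. □

The next lemma is the central step.

**Lemma 3.** *If $t>0$ and $\kappa^2t\sqrt{\log m}\le c$, then*

$$\mathbb P(G_t)\ge\tfrac12,\qquad \mathbb P(G_t^c)\le e^{-c/(\kappa^4t^2)},\qquad \mathbb EM_t^2\le Ct^2\log m .$$

*Proof.* We first show that, for every $t>0$,

$$\mathbb EM_t\le\tau/4\quad\Longrightarrow\quad\mathbb EM_t\le C_1t\sqrt{\log m}. \tag{10}$$

Suppose that $\mathbb EM_t\le\tau/4$. Markov's inequality gives $\mathbb P(G_{t'})\ge1/2$ for all $t'\le t$.

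Let $\mathcal F$ consist of the $r_j$, the components of the $\kappa^{-1}\mathbf D_j\mathbf U$, and the products of all these with $i$. These $2(q+1)m$ functions are 4-Lipschitz, holomorphic on $\Omega$, and zero at $0$. Moreover $\Lambda\le\sqrt{2q}\max_{f\in\mathcal F}|\operatorname{Re}f|$.

For $|w|\le t$ and $f\in\mathcal F$, the variable $\operatorname{Re}f(w\boldsymbol\zeta)$ is a $4t$-Lipschitz function of $(\boldsymbol\xi,\boldsymbol\eta)$. It has the same law as $\operatorname{Re}f(|w|\boldsymbol\zeta)$. By Lemma 2 and the Poincaré inequality, its mean is at most $8t$ in absolute value.

Take a $(t/\sqrt m)$-net of the disc $|w|\le t$ with at most $9m$ points. Moving $w$ to the net changes $\Lambda(w\boldsymbol\zeta)$ by at most $4t\|\boldsymbol\zeta\|/\sqrt m$. Therefore

$$\mathbb EM_t\le4\sqrt2\,t+\sqrt{2q}\Big(8t+4t\sqrt{2\log(36(q+1)m^2)}\Big),$$

which proves (10).

Let $\bar t=\tau/(8C_1\sqrt{\log m})$. The function $t\mapsto\mathbb EM_t$ vanishes at $0$, and it is continuous because $|M_t-M_{t'}|\le4|t-t'|\,\|\boldsymbol\zeta\|$. By (10) it takes no value in $(\tau/8,\tau/4]$ for $t\le\bar t$. Hence $\mathbb EM_t\le\tau/8$ on all of $[0,\bar t]$, and the conclusion of (10) holds there.

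Finally, $M_t$ is $4t$-Lipschitz in $(\boldsymbol\xi,\boldsymbol\eta)$. The three claims follow from Markov's inequality, (9) and the Poincaré inequality, respectively. □

Fix $\mathbf a\in\mathbb R^N$. The nonlinear part of the error is

$$f_{\mathbf a}(\mathbf p)=\mathbf a^\top\mathbf U(\mathbf p)-\mathbf a^\top\mathbf C_*\mathbf J_*^\top\mathbf p .$$

**Lemma 4.** *The function $f_{\mathbf a}$ is $4\|\mathbf a\|_*$-Lipschitz. Its local Lipschitz constant at any $\mathbf p$ is at most $C\kappa^2\Lambda(\mathbf p)\|\mathbf a\|_*$.*

*Proof.* Let $\mathbf v=\mathbf C_*\mathbf a\in V$. Then $\|\mathbf J_*\mathbf v\|=\|\mathbf a\|_*$ and $f_{\mathbf a}=(\mathbf J_*\mathbf v)^\top(\mathbf J_*\mathbf U-\mathbf p)$. The first claim follows from Lemma 1. It implies the second outside $\Omega$, where $\kappa^2\Lambda\ge b/2$.

On $\Omega$ write $\mathbf J=\mathbf J(\mathbf x^*+\mathbf U)=\mathbf J_*+\mathbf E$. By (3), $\|\mathbf E\mathbf u\|\le\kappa^2\Lambda\|\mathbf u\|_A$ on $V_{\mathbb C}$. Let a dot denote the derivative in a unit direction $\dot{\mathbf p}$. Then $\dot{\mathbf r}=\mathbf J\dot{\mathbf U}-\dot{\mathbf p}$, with $\|\dot{\mathbf r}\|\le4$ and $\|\dot{\mathbf U}\|_A\le2$.

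Equation (5) gives $(\mathbf J\mathbf v)^\top\mathbf r=0$. Differentiating it,

$$|(\mathbf J\mathbf v)^\top\dot{\mathbf r}|=\Big|\sum_jr_j\,(\mathbf D_j\mathbf v)^\top\nabla^2\psi_j\,\mathbf D_j\dot{\mathbf U}\Big|\le2\kappa^2\Lambda\|\mathbf v\|_A .$$

Since

$$\dot f_{\mathbf a}=(\mathbf J\mathbf v)^\top\dot{\mathbf r}-(\mathbf E\mathbf v)^\top\dot{\mathbf r}-(\mathbf J_*\mathbf v)^\top\mathbf E\dot{\mathbf U}$$

and $\|\mathbf v\|_A\le\frac{16}{15}\|\mathbf a\|_*$, we obtain $|\dot f_{\mathbf a}|\le9\kappa^2\Lambda\|\mathbf a\|_*$. □

We can now prove the main result.

**Theorem 2.** *Consider model (1) under Assumptions 1–3, and let $\alpha=\sigma$. If*

$$\theta:=\kappa^2\sigma\sqrt{\log m}\le c,$$

*then $\mathbf x^0+\mathbf u(\mathbf z)$ solves (5) with probability at least $1-e^{-c/(\kappa^4\sigma^2)}$. Moreover, for every $\mathbf a\in\mathbb R^N$,*

$$|\mathbb E\,\mathbf a^\top(\hat{\mathbf x}-\mathbf x^*)|\le8e^{-c/(\kappa^4\sigma^2)}\,\sigma\|\mathbf a\|_*, \tag{11}$$

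$$\Big(\mathbb E\big|\mathbf a^\top(\hat{\mathbf x}-\mathbf x^*)-\sigma\mathbf a^\top\mathbf C_*\mathbf J_*^\top\boldsymbol\xi\big|^2\Big)^{1/2}\le C\theta\,\sigma\|\mathbf a\|_* . \tag{12}$$

*In particular, the root mean square error of $\mathbf a^\top\hat{\mathbf x}$ is at most $(1+C\theta)\,\sigma\|\mathbf a\|_*$.*

*Proof.* We have $\mathbf z=\mathbf h(\mathbf x^*)+\sigma\boldsymbol\zeta$, so the first claim follows from Lemma 3. Since $\mathbf a^\top\mathbf C_*\mathbf J_*^\top$ is real,

$$\mathbf a^\top(\hat{\mathbf x}-\mathbf x^*)=\sigma\mathbf a^\top\mathbf C_*\mathbf J_*^\top\boldsymbol\xi+X,\qquad X=\operatorname{Re}f_{\mathbf a}(\sigma\boldsymbol\zeta). \tag{13}$$

The first term is a centred Gaussian with standard deviation $\sigma\|\mathbf a\|_*$. Lemma 4 and the Poincaré inequality give $\operatorname{Var}X\le16\sigma^2\|\mathbf a\|_*^2$, so Lemmas 2 and 3 give (11). The local bound in Lemma 4 gives

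$$\operatorname{Var}X\le C\sigma^2\|\mathbf a\|_*^2\,\kappa^4\,\mathbb EM_\sigma^2\le C\theta^2\sigma^2\|\mathbf a\|_*^2 .$$

Since $e^{-c/(\kappa^4\sigma^2)}\le C\theta$, inequality (12) follows. □

By (12), the confidence intervals of the linearized model are asymptotically valid for $\hat{\mathbf x}$ as $\theta\to0$.

**Remark 4.1.** Biased estimators cannot do substantially better near $\mathbf x^*$. Suppose that $\max_j\|\mathbf D_j(\mathbf x^*-\mathbf x^0)\|\le\rho/4$ and $\|\mathbf a\|_*>0$. Consider the segment $\mathbf x_t=\mathbf x^*+t\,\mathbf C_*\mathbf a/\|\mathbf a\|_*$ with $|t|\le T=\sigma/\sqrt\theta$. As $\kappa^2T\le\sqrt\theta$, it lies in $\Theta$ for small $\theta$. By (3), the Fisher information for $t$ is at most $(1+2\sqrt\theta)^2/\sigma^2$.

The van Trees inequality [7] bounds the Bayes risk for $t$ from below by the reciprocal of the mean Fisher information plus the information of the prior. For the prior $T^{-1}\cos^2(\pi t/2T)$ the latter is $\pi^2/T^2$. Since $\mathbf a^\top\mathbf x_t=\mathbf a^\top\mathbf x^*+t\|\mathbf a\|_*$, every estimator of $\mathbf a^\top\mathbf x$ has mean square error at least $(1-C\sqrt\theta)\,\sigma^2\|\mathbf a\|_*^2$ somewhere on the segment.

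### 4.3 Choice of $\alpha$

The common factor $\sigma$ is often unknown. By Lemma 2, the complex sum of squared residuals is nearly centred when $\alpha=\sigma$. This suggests keeping $\boldsymbol\eta$ fixed and choosing $\alpha$ as a zero of the continuous, computable function

$$\Phi(\alpha)=\operatorname{Re}\sum_{j=1}^mR_j(\mathbf u(\mathbf z),\mathbf z)^2,\qquad \mathbf z=\mathbf y+i\alpha\boldsymbol\eta .$$

**Theorem 3.** *Consider model (1) under Assumptions 1–3. Suppose that $\theta\le c$, that $m-\dim V\ge\nu m$, and that $b\le\nu/600$. Let $\delta\in(0,1)$ and $\mathbf a\in\mathbb R^N$. With probability at least $1-\delta-3e^{-cm}$, the function $\Phi$ has a zero in $[0,\infty)$, and every such zero $\hat\alpha$ and the corresponding CGN estimator satisfy*

$$|\hat\alpha-\sigma|\le\frac{C_\delta\sigma}{\sqrt m},\qquad \big|\mathbf a^\top(\hat{\mathbf x}-\mathbf x^*)-\sigma\mathbf a^\top\mathbf C_*\mathbf J_*^\top\boldsymbol\xi\big|\le C_\delta\,\theta\,\sigma\|\mathbf a\|_* .$$

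*Proof.* Outside an event of probability $3e^{-cm}$ we have $\|\boldsymbol\xi\|^2\le2m$, $\|\boldsymbol\eta\|^2\le2m$ and $\|\mathbf Q\boldsymbol\eta\|^2\ge\nu m/2$. Put $\mathbf p_\alpha=\sigma\boldsymbol\xi+i\alpha\boldsymbol\eta$ and $\mathbf r_\alpha=\mathbf r(\mathbf p_\alpha)$. Then

$$\Phi(\alpha)-\Phi(\sigma)=\operatorname{Re}\,(\mathbf r_\alpha-\mathbf r_\sigma)^\top(\mathbf r_\alpha+\mathbf r_\sigma).$$

If $\mathbf r(\mathbf p)$ is replaced by $-\mathbf Q\mathbf p$, the right-hand side becomes $-(\alpha^2-\sigma^2)\|\mathbf Q\boldsymbol\eta\|^2$. By Lemma 1 iii), the replacement changes it by at most

$$(16b+64b^2)\,|\alpha-\sigma|\,\|\boldsymbol\eta\|\,(\|\mathbf p_\alpha\|+\|\mathbf p_\sigma\|)\le144\,b\,m\,|\alpha^2-\sigma^2| .$$

Thus

$$\frac{\Phi(\sigma)-\Phi(\alpha)}{\alpha^2-\sigma^2}\ge\frac{\nu m}4\qquad(\alpha\ge0,\ \alpha\ne\sigma). \tag{14}$$

Real data give a real fixed point, so $\Phi(0)\ge0$. By (14), $\Phi(\alpha)\to-\infty$ as $\alpha\to\infty$. Hence a zero exists, and every zero satisfies $|\hat\alpha-\sigma|\le4|\Phi(\sigma)|/(\nu m\sigma)$.

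The function $\mathbf r^\top\mathbf r$ is holomorphic on $\Omega$, vanishes at $0$, and has local Lipschitz constant at most $32\|\mathbf p\|$. The Poincaré inequality and Lemmas 2 and 3 give $\mathbb E\,\Phi(\sigma)^2\le C\sigma^4m$. Combine this with Lemma 3, (12) and Markov's inequality. Outside a further event of probability $\delta$,

$$|\Phi(\sigma)|\le C_\delta\sigma^2\sqrt m,\qquad \Lambda(\mathbf p_\sigma)\le C_\delta\sigma\sqrt{\log m},\qquad |\operatorname{Re}f_{\mathbf a}(\mathbf p_\sigma)|\le C_\delta\theta\sigma\|\mathbf a\|_* .$$

The bound on $\hat\alpha$ follows, and so $\|\mathbf p_{\hat\alpha}-\mathbf p_\sigma\|\le C_\delta\sigma$. On the segment joining these two points, $\Lambda\le C_\delta\sigma\sqrt{\log m}$. Lemma 4 then gives $|f_{\mathbf a}(\mathbf p_{\hat\alpha})-f_{\mathbf a}(\mathbf p_\sigma)|\le C_\delta\theta\sigma\|\mathbf a\|_*$. Finally, (13) holds for every $\alpha$ with $X=\operatorname{Re}f_{\mathbf a}(\mathbf p_\alpha)$. □

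## 5 Application to Planar Networks

We first verify the assumptions for triangulated networks, and then prove the two lower bounds. Constants may now also depend on the fixed geometric parameters, but not on $n$ or $\sigma$.

### 5.1 Triangulated Network Adjustment Problem

Fix a bounded connected Lipschitz polygon $\mathcal D$. Let $\mathbf x^0$ list the vertices of a conforming triangulation of $n\mathcal D$, $n\ge2$, whose edge lengths and angles are bounded above and below by positive constants. Thus $N\asymp n^2$.

All edge lengths are observed. Each vertex may also take part in a bounded number of further distances, angles and signed point-line distances. These must involve vertices at bounded graph distance whose mutual distances are bounded below. All weights are bounded above and below. We call this a *well-shaped triangulated network*.

In terms of coordinate differences $v,v'$, the three kinds of observation are built from

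$$\sqrt{v^\top v},\qquad \frac1{2i}\log\frac{v_1+iv_2}{v_1-iv_2},\qquad \frac{v\times v'}{\sqrt{v^\top v}} .$$

These functions are holomorphic, with bounded Hessians, on complex balls of a fixed radius about the initial values. Assumption 1 therefore holds with $q=4$, if $\mathbf D_j$ is a sufficiently large constant multiple of the relevant differences.

Orient the edges, and let $(\mathbf G\mathbf u)_e=u_l-u_k\in\mathbb R^2$ for $e=(k,l)$. We remove rigid motions by taking

$$V=\Big\{\mathbf u:\ \sum_ku_k=0,\quad \sum_e(\mathbf G\mathbf x^0)_e\times(\mathbf G\mathbf u)_e=0\Big\}. \tag{15}$$

**Lemma 5.** *On a well-shaped triangulated network, every $\mathbf u\in V$ satisfies*

$$c\|\mathbf G\mathbf u\|\le\|\mathbf J_0\mathbf u\|\le C\|\mathbf G\mathbf u\|,\qquad \|\mathbf D\mathbf u\|\le C\|\mathbf G\mathbf u\|,\qquad \max_k\|u_k\|\le C\sqrt{\log n}\,\|\mathbf G\mathbf u\| .$$

*Proof.* The upper bounds on $\|\mathbf J_0\mathbf u\|$ and $\|\mathbf D\mathbf u\|$ follow from locality. Let $u$ be the piecewise affine interpolant of $\mathbf u$. Korn's inequality [14] states that

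$$\min_{W=-W^\top}\|\nabla u-W\|_{L^2}\le C\|\nabla u+\nabla u^\top\|_{L^2},$$

and its constant is unchanged when the domain is dilated.

On each triangle the three linearized edge elongations control $\nabla u+\nabla u^\top$, so the right-hand side is at most $C\|\mathbf J_0\mathbf u\|$. The square of the left-hand side is comparable to $\min_W\sum_e\|(\mathbf G\mathbf u)_e-W(\mathbf G\mathbf x^0)_e\|^2$. By (15) this minimum is attained at $W=0$.

The last bound is the discrete Sobolev inequality [19, Chapter 4]: $\|u-\bar u\|_\infty^2\le C(1+\log n)\|\nabla u\|_{L^2}^2$ for any convex combination $\bar u$ of values of $u$. □

**Corollary 1.** *On a well-shaped triangulated network, let $\mathbf x^*\in\Theta$ and $\alpha=\sigma\le c/\sqrt{\log n}$. Then Theorem 2 applies with $\kappa=O(1)$, and every point satisfies*

$$\mathbb E\|\hat x_k-x_k^*\|^2\le C\sigma^2\log n .$$

*With high probability, $\hat{\mathbf x}$ is computed to accuracy $\sigma/N$ in each coordinate with $N\log^{O(1)}N\cdot\log(N/\sigma)$ arithmetic operations and elementary function evaluations.*

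*Proof.* Lemma 5 gives $\kappa=O(1)$. It also gives $\|\mathbf a\|_*\le C\sqrt{\log n}$ for coordinate functionals, since $\|\mathbf a\|_*=\max_{0\ne\mathbf u\in V}\mathbf a^\top\mathbf u/\|\mathbf J_*\mathbf u\|$.

With high probability $\|\mathbf z-\mathbf h(\mathbf x^0)\|=O(\sqrt m)$, so $O(\log(N/\sigma))$ iterations suffice by Theorem 1. The matrix $\mathbf L=\mathbf G^\top\mathbf G$ consists of two copies of a graph Laplacian. By [15], with high probability one can construct and apply in nearly linear time a symmetric operator $\mathbf S$ with $\frac12\mathbf L^+\preceq\mathbf S\preceq2\mathbf L^+$.

Let $\mathbf P$ be the projection onto $V$ along the infinitesimal rigid motions. It is orthogonal for the form $\mathbf L$ and costs $O(N)$ operations. By Lemma 5, $\mathbf P\mathbf S\mathbf P^\top$ is spectrally equivalent to $\mathbf C_0$. A bounded number of Richardson steps with this preconditioner therefore implements line 2. □

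### 5.2 Comparison with Least Squares

Let $\mathcal T_n$ be the rhombus of side $n$ in the equilateral triangular lattice with unit edges, centred at the origin. Only the edge lengths are observed, with unit weights. We measure the error on the set $\partial$ of its $4n$ boundary points by

$$\operatorname{err}(\mathbf x,\mathbf x^*)=\min_{\mathcal R}\frac1{4n}\sum_{k\in\partial}\|\mathcal Rx_k-x_k^*\|,$$

where $\mathcal R$ ranges over the isometries of the plane. This is a pseudometric. For $\sigma\le c/\sqrt{\log n}$, Corollary 1 gives $\mathbb E\operatorname{err}(\hat{\mathbf x},\mathbf x^*)\le C\sigma\sqrt{\log n}$ uniformly on $\Theta$.

**Theorem 4.** *Let $\mathbf x^*$ be the lattice configuration of $\mathcal T_n$, and let $\sigma\le c/\sqrt{\log n}$. With probability at least $1-1/n-2e^{-c\sigma^2n^2}$, every stationary point $\mathbf x$ of $\mathbf F$ satisfies*

$$\operatorname{err}(\mathbf x,\mathbf x^*)\ge c\,\sigma^2n .$$

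*On the same event, every local or global minimizer of $\mathbf F$ is a stationary point.*

*Proof.* Let $t_e=(\mathbf G\mathbf x^*)_e$, a unit vector. Let $\boldsymbol\Pi$ be the orthogonal projection onto the range of $\mathbf G$, and put $\mathbf w=\boldsymbol\Pi(\sigma\xi_et_e)_e$. Each coordinate of $\mathbf w$ is a centred Gaussian with variance at most $\sigma^2$. So, with probability at least $1-1/n$, all edges satisfy $\frac12\le y_e\le\frac32$ and $\|w_e\|\le\frac12$. We work on this event.

Suppose that some edges have length zero at $\mathbf x$. Then

$$\mathbf F(\mathbf x+s\mathbf v)+\mathbf F(\mathbf x-s\mathbf v)-2\mathbf F(\mathbf x)=-2|s|\sum y_e\|(\mathbf G\mathbf v)_e\|+O(s^2),$$

where the sum is over these edges. Such a point is neither a local minimizer nor a point of differentiability, as observed in [5]. This proves the last claim.

Now let $\mathbf x$ be stationary. Let $\omega_e$ be the unit vector along $(\mathbf G\mathbf x)_e$, and put $\mathbf u=\mathbf x-\mathbf x^*$ and $S=\sum_e\|\omega_e-t_e\|^2$. Stationarity is the fixed point equation of multidimensional scaling [8],

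$$\mathbf G\mathbf x=\boldsymbol\Pi(y_e\omega_e)_e . \tag{16}$$

Taking the inner product with $\mathbf G\mathbf x^*$ gives the exact identity

$$\langle\mathbf G\mathbf u,\mathbf G\mathbf x^*\rangle=\sigma\sum_e\xi_e-\frac12\sum_ey_e\|\omega_e-t_e\|^2 . \tag{17}$$

Its right-hand side is at most $\sigma\sum_e\xi_e-S/4$. Thus any turning of the edges contracts the network, and it remains to bound $S$ from below.

By (16), $\mathbf G\mathbf u=\mathbf w+\mathbf w'$, where $\mathbf w'=\boldsymbol\Pi(y_e(\omega_e-t_e))_e$ and $\|\mathbf w'\|\le\frac32\sqrt S$. We have $t_e\times(\mathbf G\mathbf u)_e=\|(\mathbf G\mathbf x)_e\|\,(t_e\times\omega_e)$. Also $\|(\mathbf G\mathbf x)_e\|\le\frac32+\|w_e'\|$ and $|t_e\times\omega_e|\le\min\{1,\|\omega_e-t_e\|\}$. It follows that $|t_e\times w_e|\le\frac32\|\omega_e-t_e\|+2\|w_e'\|$, and hence

$$\sum_e(t_e\times w_e)^2\le\tfrac{81}4\,S. \tag{18}$$

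Consider the twelve edges of the six triangles around an interior vertex $k$. Suppose that a field $\mathbf v$ has $(\mathbf G\mathbf v)_e=\lambda_et_e$ on these edges. Summing around each triangle shows that all the $\lambda_e$ are equal. Then $(\mathbf G^\top\mathbf G\mathbf v)_k=0$, because the six unit vectors leaving $k$ sum to zero. By finite-dimensional linear algebra, every $\mathbf v$ therefore satisfies

$$\|(\mathbf G^\top\mathbf G\mathbf v)_k\|^2\le C\sum(t_e\times(\mathbf G\mathbf v)_e)^2,$$

with the sum over these twelve edges.

Apply this with $\mathbf G\mathbf v=\mathbf w$. Since $\mathbf G^\top\mathbf w=\sigma\mathbf G^\top(\xi_et_e)_e$, the vectors $(\mathbf G^\top\mathbf w)_k$ at interior vertices have law $\mathcal N(0,3\sigma^2I_2)$. They are independent over any set of pairwise nonadjacent vertices. Choose $\lfloor n/2\rfloor^2$ such interior vertices. The lower tail bound for a chi-square variable and (18) give $S\ge c_1\sigma^2n^2$ for all stationary points at once, outside an event of probability $e^{-cn^2}$.

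Outside an event of probability $e^{-c\sigma^2n^2}$ we also have $\sigma\sum_e\xi_e\le c_1\sigma^2n^2/8$. Then (17) gives $\langle\mathbf u,\mathbf G^\top\mathbf G\mathbf x^*\rangle\le-c_1\sigma^2n^2/8$. The vector $(\mathbf G^\top\mathbf G\mathbf x^*)_k$ vanishes at interior vertices and has norm at most 4 on $\partial$. Hence $\sum_{k\in\partial}\|u_k\|\ge c_1\sigma^2n^2/32$. Every isometric image of $\mathbf x$ is also stationary, so the bound holds for each $\mathcal R$. □

The ratio of the two error bounds is of order $\sigma n/\sqrt{\log n}$. Theorem 4 applies to the limit of any method that converges to a stationary point of (2), including LM with or without splitting, even if it starts at $\mathbf x^*$. It concerns a network without control points. It makes no claim about the test problems of [11], in which every point has a coordinate observation.

### 5.3 Influence of the noise level $\sigma$

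Let $\mathcal T_n'$ be the network in which every edge $PP'$ of $\mathcal T_n$ is measured indirectly, through two new points. In the frame in which $P=(0,0)$ and $P'=(1,0)$, their initial coordinates are $A=(1,2)$ and $A'=(2,1)$. We observe the distances $PA$, $AA'$, $A'P'$, and the distances of $A$ and $A'$ from the line $PP'$. The distance $PP'$ is not observed. The space $V$ is given by (15) applied to the lattice points.

Up to a rigid motion, a nearby configuration of the four points is

$$P=(0,0),\qquad A=(s_1,c_1),\qquad A'=(s_1+s_2,c_2),\qquad P'=(s_1+s_2+s_3,0).$$

The five observations have a triangular Jacobian with respect to $(s_1,s_2,s_3,c_1,c_2)$. It is nonsingular at the initial point, where $(s_1,s_2,s_3)=(1,1,-1)$.

Hence the five linearized observations control the elongation of $PP'$. Together with $u_{P'}-u_P$, they control all differences among the four displacements. Lemma 5 for $\mathcal T_n$ now shows that $\mathcal T_n'$ satisfies Assumptions 1 and 2 with $\kappa=O(1)$. By Theorem 2,

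$$\sup_{\mathbf x^*\in\Theta}\mathbb E\operatorname{err}(\hat{\mathbf x},\mathbf x^*)\le C\sigma\sqrt{\log n}\qquad\text{for }\sigma\le c/\sqrt{\log n}. \tag{19}$$

For the lower bound we construct two nearly indistinguishable mixtures, following the general method of [4, 12]. Fix $(c_1,c_2)=(2,1)$ and put

$$s_1=1+\varepsilon-w,\qquad s_2=\sinh t+w,\qquad s_3=-\sinh t .$$

Then $PP'$ has length $1+\varepsilon$, and the three observed distances are

$$o(t,w,\varepsilon)=\Big(\sqrt{(1+\varepsilon-w)^2+4},\ \sqrt{(\sinh t+w)^2+1},\ \cosh t\Big).$$

The initial configuration corresponds to $(t_0,0,0)$, where $t_0=\operatorname{arsinh}1<1$. Let $o^0=o(t_0,0,0)$ and $\mathcal H=L^2(\mathcal N(o^0,\sigma^2I_3))$. Let $p(t,w,\varepsilon)\in\mathcal H$ be the density of $\mathcal N(o(t,w,\varepsilon),\sigma^2I_3)$ relative to $\mathcal N(o^0,\sigma^2I_3)$.

The next lemma shows that, to first order, a stretching of $PP'$ can be imitated by moving only $A$ and $A'$.

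**Lemma 6.** *Fix $\gamma\in(0,1/2)$ and $\ell\in(0,1)$. There is $C=C(\gamma,\ell)$ such that the following holds for large $n$ and $\sigma\ge C/\sqrt{\log n}$. There is a finitely supported real signed measure $\mu$ on $[t_0,t_0+\ell]\times[0,\ell]$, with total mass zero and total variation at most $Cn^{2\gamma}$, such that*

$$\Big\|\partial_\varepsilon p(t_0,0,0)-\int p(t,w,0)\,d\mu\Big\|_{\mathcal H}\le Cn^{2\gamma-1}.$$

*Moreover $\|\partial_\varepsilon p\|_{\mathcal H}$ and $\|\partial_\varepsilon^2p\|_{\mathcal H}$ are at most $Cn^\gamma$ on $[0,2]\times[0,1]^2$.*

*Proof.* The likelihood ratio

$$L_o(y)=\exp\Big(\sigma^{-2}(o-o^0)^\top(y-o^0)-\tfrac12\sigma^{-2}(o-o^0)^\top(o-o^0)\Big)$$

is an entire $\mathcal H$-valued function of $o\in\mathbb C^3$, with $\|L_o\|_{\mathcal H}=\exp(\|o-o^0\|^2/2\sigma^2)$. By Cauchy's estimates, its derivatives of any fixed order are bounded by $Ce^{C/\sigma^2}$ on any fixed bounded set.

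The curve $o(t)=(\sqrt5,\cosh t,\cosh t)$ is entire and even, and it equals $o(t,0,0)$ for real $t$. Define the entire function

$$f(t)=\sinh t\;\partial_2L_{o(t)}-\frac{\cosh t}{\sqrt5}\,\partial_1L_{o(t)} .$$

For real $t$ the chain rule gives $f(t)=\cosh t\;\partial_wp(t,0,0)$ and $\partial_\varepsilon p(t,0,0)=\partial_1L_{o(t)}/\sqrt5$. By evenness of $o(t)$,

$$\partial_\varepsilon p(t_0,0,0)=-\frac{f(t_0)+f(-t_0)}{2\cosh t_0}. \tag{20}$$

We reach $f(-t_0)$ by extrapolation. Let $K=\lfloor\gamma\log n/\log(6e/\ell)\rfloor$ and $t_k=t_0+k\ell/K$ for $0\le k\le K$. Since $|t_k+t_0|\le3$, the Lagrange weights $\lambda_k$ for evaluation at $-t_0$ satisfy

$$\sum_k|\lambda_k|\le\Big(\frac{3K}\ell\Big)^K\sum_k\frac1{k!\,(K-k)!}\le\Big(\frac{6e}\ell\Big)^K\le n^\gamma .$$

Hermite's remainder formula on a circle $|t|=R>5$ gives

$$\Big\|f(-t_0)-\sum_k\lambda_kf(t_k)\Big\|_{\mathcal H}\le2\Big(\frac3{R-2}\Big)^{K+1}\max_{|t|=R}\|f(t)\|_{\mathcal H}. \tag{21}$$

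Fix $R=R(\gamma,\ell)$ so large that $(3/(R-2))^{K+1}\le1/n$, and let $k_0=\lceil1/\gamma\rceil$. The maximum in (21) is at most $C'e^{C'/\sigma^2}$ with $C'=C'(\gamma,\ell)$. So are the derivatives of $p$ of order at most $k_0+1$ on $[0,2]\times[0,1]^2$. This bound is at most $C'n^\gamma$ when $\sigma^2\ge C'/(\gamma\log n)$, which proves the last claim.

Replace each $\partial_wp(t_k,0,0)$ by the one-sided difference formula of order $k_0$ with step $n^{-\gamma}$. Its coefficients sum to zero and have absolute sum $O(n^\gamma)$. Its error is $O(n^{-\gamma k_0}n^\gamma)=O(n^{\gamma-1})$. Substituting these formulas and (21) into (20) produces $\mu$. □

**Theorem 5.** *For every $\delta\in(0,1/2)$ there is $C_\delta$ such that the following holds on $\mathcal T_n'$ for large $n$ and $\sigma\ge C_\delta/\sqrt{\log n}$. Every estimator $\tilde{\mathbf x}$, which may be randomized and may know $\sigma$ and $\mathbf x^0$, satisfies*

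$$\sup_{\mathbf x^*\in\Theta}\mathbb P\big(\operatorname{err}(\tilde{\mathbf x},\mathbf x^*)\ge n^{1/2-\delta}\big)\ge\tfrac13 .$$

*Proof.* Put $\gamma=\delta/3$ and $\varepsilon=n^{-1/2-2\gamma}$. Take $\mu=\mu^+-\mu^-$ from Lemma 6. Its two parts have the same mass $M=O(n^{2\gamma})$, so $\varepsilon M\le1/2$ for large $n$. Let $\mu^0$ be the unit mass at $(t_0,0)$. We define two priors.

- Under the first, the lattice points have their initial positions. The parameters $(t,w)$ are drawn independently for each edge from $(1-\varepsilon M)\mu^0+\varepsilon\mu^+$.
- Under the second, the lattice is dilated by $1+\varepsilon$. The parameters are drawn independently from $(1-\varepsilon M)\mu^0+\varepsilon\mu^-$.

The dilation respects (15). Hence both priors are supported in $\Theta$, provided that $\ell$ is a small constant and $n$ is large.

Under either prior the edges give independent observations, and the point-line distances have the same law. Let $q_0,q_1\in\mathcal H$ be the two densities of the three distances belonging to one edge. By Taylor's formula and Lemma 6,

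$$\|q_1-q_0\|_{\mathcal H}\le\varepsilon\Big\|\partial_\varepsilon p(t_0,0,0)-\int p(t,w,0)\,d\mu\Big\|_{\mathcal H}+C\varepsilon^2(1+M)n^\gamma\le Cn^{-1-\gamma}.$$

Since $p(t_0,0,0)=1$, we have $q_0\ge1/2$. The chi-square divergence for one edge is therefore $O(n^{-2-2\gamma})$. There are $O(n^2)$ edges, so the total variation distance between the two laws of $\mathbf y$ tends to zero.

Opposite boundary points of the rhombus are at distance at least $\sqrt3\,n/2$. The two boundary configurations are thus at least $\sqrt3\,\varepsilon n/4$ apart in the pseudometric $\operatorname{err}$, and no estimate is within $\varepsilon n/5$ of both. Under one of the priors, the error is then at least $\varepsilon n/5$ with probability at least $\frac12-o(1)$. For large $n$ we have $\varepsilon n/5\ge n^{1/2-\delta}$. □

Together, (19) and Theorem 5 show that the condition $\sigma\sqrt{\log m}\le c$ cannot be relaxed by more than a constant factor for uniformly rigid problems, whichever estimator is used.

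## 6 Conclusions

On a large network without control points, an exact solution of the least squares problem can be polynomially less accurate than the data allow. For uniformly rigid analytic problems with Gaussian noise and a locally accurate initial guess, solving the same normal equations with complex data removes this loss as long as $\sigma\sqrt{\log m}$ is small. That range is optimal for the class. On well-shaped triangulated networks the computation takes nearly linear time.

The proofs use the Gaussian law and known relative weights in an essential way. The constants are not optimized, and no numerical experiments are reported. Theorem 5 concerns a specially designed network, and it remains open whether the triangular lattice itself admits error $O(\sigma\sqrt{\log n})$ at a fixed noise level.
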